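# Optimal Rates in Nonregular Regression with a Varying Error Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the conditional density of a response is of order $z^{\alpha-1}$ at distance $z$ from either end of its support, with $0<\alpha<2$, and the covariate density is bounded above and below. We estimate the midpoint of the support at a fixed covariate value. The midpoint has Hölder smoothness $\beta$, while the unknown width of the support has smoothness $s<\beta$. For symmetric conditional densities we determine the minimax rate in every dimension, up to a logarithm on one critical line. It is always faster than the classical rate for the boundaries. Without symmetry, the exponent of the boundary rate can be improved if and only if $\alpha<1$. For $s\le1$ and $1-1/(k-1)<\alpha<1-1/k$, an estimator based on coincidences of $k$ observations is optimal up to logarithms. For $s\le 1$ the minimax exponent therefore jumps at $\alpha=1/2,\,2/3,\,3/4,\dots$

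## 1 Introduction

Take a sample of size $n$ from a density on $[\ell,u]$ that is of order $z^{\alpha-1}$ at distance $z$ from the endpoints, with $0<\alpha<2$. The extreme observations estimate $\ell$ and $u$ at rate $n^{-1/\alpha}$. Their average estimates the mid-range $r=(\ell+u)/2$ at the same rate. It does not matter that the half-width $a=(u-\ell)/2$ is unknown.

Müller and Wefelmeyer (2010) carry this over to regression on a $d$-dimensional covariate. For symmetric errors independent of the covariate, and $r$ Hölder with exponent $\beta\le1$, their local mid-range has rate $n^{-\beta/(\alpha\beta+d)}$. They then let the conditional density, and hence $a$, depend on the covariate, and propose to estimate the surfaces $\ell=r-a$ and $u=r+a$ separately. If $a$ has smoothness $s<\beta$, this gives only the *boundary rate* $n^{-s/(\alpha s+d)}$. The smoothness of $r$ is lost, and for small $s$ the rate is slower than the rate $n^{-\beta/(2\beta+d)}$ of local averaging. We ask how much of the advantage of nonregular errors survives in this model.

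The answers belong to the family
$$\rho_n(\kappa)=n^{-\frac{\beta}{\kappa\beta+d}\cdot\frac{\kappa s+d}{\alpha s+d}},\qquad \alpha\le\kappa\le\infty .$$
These rates slow down as $\kappa$ grows, from the rate of Müller and Wefelmeyer at $\kappa=\alpha$ to the boundary rate at $\kappa=\infty$. Put
$$\bar s=\min(s,1),\qquad \kappa_k=k\alpha+(k-1)d/\bar s,\qquad k=2,3,\dots$$
Theorems 3 and 4 give the following minimax rates $\rho_n(\kappa)$.

| Conditional density | Parameters | $\kappa$ | Bounds agree up to |
|---|---|---|---|
| symmetric | $\kappa_2\neq2$ | $\min(2,\kappa_2)$ | a constant |
| symmetric | $\kappa_2=2$ | $2$ | a power of $\log n$ |
| general | $s\le1$, $\ 1-\frac1{k-1}<\alpha<1-\frac1k$ | $\kappa_k$ | a power of $\log n$ |
| general | $\alpha\ge1$ | $\infty$ | $n^{o(1)}$ |

In Section 2 we construct two estimators. The first averages many local mid-ranges and relies on symmetry. The second looks for $k$ observations with almost equal covariates, of which $k-1$ are mirror images of the remaining one in a candidate surface. If $k(1-\alpha)>1$, then $z^{k(\alpha-1)}$ is not integrable at zero, and such coincidences pile up at the true surface whether or not the density is symmetric.

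Section 3 proves the lower bound under symmetry. Section 4 shows that without symmetry, groups of at most $m$ observations can be made exactly uninformative if $m(1-\alpha)<1$. Section 5 treats parametric $r$.

For the boundary rate and local polynomial envelopes see Korostelev and Tsybakov (1993), Härdle, Park and Tsybakov (1995), Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014). The closest result is that of Reiß and Selk (2017), with precursors in Korostelev and Tsybakov (1993). For $d=\alpha=1$ and $s\le 1$, with known density at the boundary, they estimate integrals of a boundary at the optimal rate $n^{-(s+1/2)/(s+1)}$. This is our $\rho_n(2)$ with $\beta=\infty$. Baraud, Birgé and Sart (2017), Compton and Valiant (2025) and Wang and Gao (2026) obtain fast rates for unknown error laws in regression or location models with identically distributed errors.

Close pairs of covariates, and lower bounds from moment matching on small clusters, are known from variance estimation; see Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026). Our use of two spatial scales for $s>1$ resembles that of Dobriban, Mukherjee, Robins and Wang (2026). The norm in Section 4 is a version of the tensor norm of Varopoulos (1967).

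## 2 Two estimators

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and estimate $r(0)$. The covariate has density $g$ on $I=[-1,1]^d$, and $h(x,\cdot)$ is the conditional density of $Y$ given $X=x$. Write $|x|$ for the maximum norm. Let $\Sigma(\gamma,L)$ be the class of functions on $I$ whose derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $L$, those of highest order being Hölder with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $L$.

**Assumption G** *We have $1/K\le g\le K$ on $I$.*

**Assumption H$_\alpha$** *The density $h(x,\cdot)$ vanishes outside $(\ell(x),u(x))$, and inside this interval*
$$1/K\le \frac{h(x,y)}{\min\{u(x)-y,\ y-\ell(x)\}^{\alpha-1}}\le K .$$

**Assumption R$_{\beta,s}$** *The functions $r=(\ell+u)/2$ and $a=(u-\ell)/2$ satisfy $r\in\Sigma(\beta,L)$, $a-1\in\Sigma(s,L)$ and $1/2\le a\le2$.*

Let $\mathcal P$ be the model so defined, and $\mathcal S$ the submodel in which each $h(x,\cdot)$ is symmetric about $r(x)$. Throughout, $0<\alpha<2$, $0<s<\beta$ and $L>0$. For the lower bounds, $K$ exceeds a constant depending only on $\alpha$ and $d$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or on the distribution.

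A rate $\rho_n$ is *attainable* if for each $\pi>0$ there are $C$ and estimators with $\sup_PP(|\hat r-r(0)|>C\rho_n)\le\pi$ for large $n$. It is a *lower rate* if, for some $c$ and large $n$, every estimator has $\sup_PP(|\hat r-r(0)|\ge c\rho_n)\ge1/5$. It is *optimal* if it is both.

For a target accuracy $\eta$ set
$$\tau=n^{-1/(\alpha s+d)},\qquad \delta=\eta/\tau^s,\qquad b=\eta^{1/\beta},\qquad W=[-b,b]^d .$$
Then
$$n\tau^{d+\alpha s}=1,\qquad (b/\tau)^d\delta^\kappa=(\eta/\rho_n(\kappa))^{\kappa+d/\beta}.\tag{2.1}$$
If $\eta$ is within a power of $\log n$ of $\rho_n(\kappa)$ with $\kappa<\infty$, then $\delta$ and $\tau/b$ tend to zero polynomially, because $s<\beta$.

**Envelopes.** Let $\Pi$ be the space of polynomials of degree less than $\beta$. For a cube $B$, write $\|q\|_B$ for the supremum norm and $\bar q_B$ for the mean of $q$ on $B$. There is $C_\Pi\ge1$ with $\|q\|_B\le C_\Pi\overline{|q|}_B$ for all $q\in\Pi$. There is also $N$ such that, when $B$ is cut into $N^d$ equal subcubes, every $q\in\Pi$ oscillates by at most $\|q\|_B/(4C_\Pi)$ on each.

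A *block* is a cube in $I$ with side in $[\tau,2\tau]$. Let $\mathcal E$ be the event that every subcube of every block in use contains a covariate. Since $n\tau^d=\tau^{-\alpha s}$, we have $P(\mathcal E)\to1$ uniformly. On $\mathcal E$, let $\hat u_B$ minimize $\bar q_B$ over all $q\in\Pi$ with $q(X_i)\ge Y_i$ for $X_i\in B$. Define $\hat\ell_B$ analogously from below.

Let $Z_B$ be the least $z$ such that every subcube of $B$ has an observation within vertical distance $z$ of $u$, and one within $z$ of $\ell$. On $\mathcal E$ we have $Z_B\le4$, and for $z\le4$,
$$P(Z_B>z)\le2N^d\exp(-c(z/\tau^s)^\alpha).$$
Take a Taylor polynomial $q_*$ with $\|u-q_*\|_B\le C\tau^s$. Then $q_*+C\tau^s$ is feasible. Let $q$ be feasible with no larger mean, and put $w=q-q_*$. Then $\bar w_B\le C\tau^s$, and every subcube has a point where $w\ge-Z_B-C\tau^s$. Hence
$$\|w\|_B\le C_\Pi(\bar w_B+2\|w_-\|_B)\le C(\tau^s+Z_B)+\|w\|_B/2 .$$
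So the minimizer exists, and
$$\|\hat u_B-u\|_B+\|\hat\ell_B-\ell\|_B\le C(\tau^s+Z_B),\qquad E[Z_B^2\mathbf 1_{\mathcal E}]\le C\tau^{2s}.\tag{2.2}$$
In particular, the boundary rate $\tau^s$ is attainable in $\mathcal P$.

**Averaged mid-ranges.** Assume symmetry and take $\eta=\rho_n(2)$. Cut $W$ into $J\asymp(b/\tau)^d$ equal blocks. Let $M_B(Y)$ be the mean of $(\hat\ell_B+\hat u_B)/2$ over $B$. As a function of the response vector, $M_B$ is odd and nondecreasing. Adding $q(X_i)$ to the responses, with $q\in\Pi$, adds $\bar q_B$ to it. With $\varepsilon_i=Y_i-r(X_i)$ and $q$ the Taylor polynomial of $r$ at zero, it follows that
$$|M_B(Y)-\bar q_B-M_B(\varepsilon)|\le Cb^\beta .\tag{2.3}$$
Given the covariates, the $M_B(\varepsilon)$ are independent and symmetric. By (2.2) for $r=0$, they are bounded by $C(\tau^s+Z_B)$.

Regress the $M_B(Y)$ by least squares on the block means of the monomials in $x/b$ that span $\Pi$. Let $\hat r$ be the intercept. The Gram matrix, divided by $J$, has a positive definite limit as $J\to\infty$. Hence $\hat r=\sum w_BM_B(Y)$ with $|w_B|\le C/J$ and $\sum w_B\bar q_B=q(0)$. Therefore
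$$E[(\hat r-r(0))^2\mathbf 1_{\mathcal E}]\le C(b^{2\beta}+\tau^{2s}/J).$$
By (2.1), both terms are of order $\eta^2$. This proves our first result.

**Theorem 1** *The rate $\rho_n(2)$ is attainable in $\mathcal S$.*

**Unknown $\alpha$ and $s$.** At the cost of a factor $(\log n)^{1/2}$, this estimator can be tuned from the data. Let $b\in[1/n,1]$ and $J^{1/d}$ run through powers of two, with $(\log n)^2\le J\le n$. Keep the pairs $(b,J)$ for which all subcubes contain covariates. Let $S$ be the root mean square residual of the fit, and choose the pair that minimizes $b^\beta+S(\log n/J)^{1/2}$.

To justify this, let $S_0$ be the root mean square of the $M_B(\varepsilon)$. Apply Hoeffding's inequality to their signs. With probability tending to one, for all pairs at once, their least squares coefficients are at most $CS_0(\log n/J)^{1/2}$. Then (2.3) gives $S_0\le2S+Cb^\beta$, so the error of each fit is at most $C$ times its criterion. For the pair nearest to the one in Theorem 1, $S\le S_0+Cb^\beta=O_p(\tau^s)$. The selected estimator thus has error $O_p(\rho_n(2)(\log n)^{1/2})$.

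**Coincidences.** Now drop symmetry and let $k(1-\alpha)>1$. Fix an error probability $\pi$. Take $\eta=A\rho_n(\kappa_k)$, with a constant $A$ chosen below, and $t=\tau\delta^{1/\bar s}$. By (2.1),
$$\mu:=n^kb^dt^{(k-1)d}\eta^{k\alpha}=A^{\kappa_k+d/\beta}.$$
Cut $W$ into $N^d$ equal *sectors*, the sectors into equal blocks, and the blocks into equal *cells* with side in $[t,2t]$.

If $s\le1$, set $\tilde a=0$. If $s>1$, set $\tilde a=(\hat u_B-\hat\ell_B)/2$ on $B$, computed from an independent sample; splitting the sample affects only constants. On each cell of $B$, the function $a-\tilde a$ oscillates by at most $\Lambda_B\eta$. For $s\le1$ this holds with $\Lambda_B=C$. For $s>1$, compare $\tilde a$ with a Taylor polynomial of $a$ and use (2.2) and $\|\nabla q\|_B\le C\|q\|_B/\tau$. This gives $\Lambda_B=C(1+Z_B/\tau^s)$.

By Markov's inequality there is $\Lambda$, independent of $A$, such that with probability at least $1-\pi/3$ the average of $\Lambda_B$ over each sector is at most $\Lambda$. We condition on such an auxiliary sample.

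Let $\Pi_\eta\subset\Pi$ consist of the polynomials in $x/b$ with coefficients in $\eta\mathbb Z$. It contains some $q_0$ with $\|q_0-r\|_W\le C_0\eta$. Put $T=1+2C_0+2\Lambda$. An ordered $k$-tuple of distinct observations, numbered $1,\dots,k$ for convenience, is a *$q$-coincidence* if its covariates lie in one cell and, for $j=2,\dots,k$,
$$Y_1-Y_j\ge\tfrac12,\qquad \big|\{Y_1-q(X_1)-\tilde a(X_1)\}+\{Y_j-q(X_j)+\tilde a(X_j)\}\big|\le T\eta .\tag{2.4}$$
Choose $\theta>0$ with $\alpha+\theta<\min\{1,(k-1)(1-\alpha)\}$, which is possible because $k(1-\alpha)>1$. Choose an integer $\nu>\dim\Pi/\theta$. We *accept* $q\in\Pi_\eta$ if each sector contains $\nu$ disjoint $q$-coincidences. The estimator is $q(0)$ for the first accepted $q$ in a fixed enumeration, and zero if there is none.

Write $z_1=u(X_1)-Y_1$ and $z_j=Y_j-\ell(X_j)$ for $j\ge 2$. The second condition in (2.4) reads $|z_j-z_1-c_j|\le T\eta$, where
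$$c_j=(q-r)(X_1)+(q-r)(X_j)-(a-\tilde a)(X_1)+(a-\tilde a)(X_j).$$

We first show that $q_0$ is accepted. At least half the blocks of each sector have $\Lambda_B\le2\Lambda$. A cell in such a block yields a $q_0$-coincidence if it has one observation within $\eta$ of $u$ and $k-1$ within $\eta$ of $\ell$. Use only a Poisson number of observations with mean $n/2$; this number exceeds $n$ with probability $o(1)$. The cells are then independent. Since $nt^d\eta^\alpha\to0$, each succeeds with probability at least $c(nt^d\eta^\alpha)^k$. The expected number of successes in a sector is thus at least $c\mu$. For large $A$, Chebyshev's inequality shows that $q_0$ is accepted with probability at least $1-\pi/3$.

Next we exclude distant polynomials. For large $n$, the first condition in (2.4) keeps $Y_1$ at distance at least $1/4$ from $\ell(X_1)$, and $Y_j$ at distance at least $1/4$ from $u(X_j)$. So the densities of all the $z_j$ may be bounded by $Cz^{\alpha-1}$. Given covariates in one cell, the probability of (2.4) is then at most
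$$\begin{aligned}C\eta^{k\alpha}\int_0^\infty z^{\alpha-1}\prod_{j=2}^k(1+|z+c_j/\eta|)^{\alpha-1}dz&\le C\eta^{k\alpha}\sum_{j=2}^k\int_0^\infty z^{\alpha-1}(1+|z+c_j/\eta|)^{-\alpha-\theta}dz\\&\le C\eta^{k\alpha}\big(1+\min_j|c_j|/\eta\big)^{-\theta}.\end{aligned}\tag{2.5}$$
The last step uses $\int|z|^{\alpha-1}|z+y|^{-\alpha-\theta}dz=C|y|^{-\theta}$.

Suppose $2^l\eta\le\|q-q_0\|_W<2^{l+1}\eta$ with $2^l\ge4C_0$. There are at most $C2^{l\dim\Pi}$ such $q$. On some sector, $q-r$ has constant sign and $|q-r|\ge2^{l-1}\eta$. In its blocks with $\Lambda_B\le2^{l-1}$ we have $|c_j|\ge2^{l-1}\eta$. The other blocks make up a fraction at most $2^{1-l}\Lambda$ of the sector. By (2.5), the expected number of $q$-coincidences in the sector is at most $C\mu2^{-l\theta}$.

Disjoint tuples are independent, so $q$ is accepted with probability at most $(C\mu2^{-l\theta})^\nu$. Since $\nu\theta>\dim\Pi$, the sum over all such $q$ and all $l\ge l_0$ is less than $\pi/3$ for a large constant $l_0$. Hence the error is at most $(2^{l_0}+C_0)\eta$ with probability at least $1-\pi$.

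**Theorem 2** *If $k$ is an integer with $k(1-\alpha)>1$, then $\rho_n(\kappa_k)$ is attainable in $\mathcal P$.*

## 3 The symmetric case

Both lower bounds use Le Cam's method. Suppose two priors give the model probability $1-o(1)$, and that $r(0)=0$ under one and $r(0)=c\eta$ under the other. If the resulting laws of the sample have total variation distance at most $1/2$, then $\eta$ is a lower rate.

Fix a smooth $\phi\ge0$, supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\phi(x-j)=1$. Then $\phi(0)=1$, and for each $x$ some $\phi(x-j)$ is at least $2^{-d}$.

In this section $X$ is uniform and
$$Y=r(X)+a(X)\varepsilon,\tag{3.1}$$
where $\varepsilon$ is independent of $X$ and has the *known* density $(\alpha/2)(1-|y|)^{\alpha-1}$ on $(-1,1)$. We compare $r_0=0$ with $r_1=c\eta\phi(\cdot/b)$, where $c\le1$ is small enough that $r_1\in\Sigma(\beta,L)$. We will reveal roughly how far each observation is from the boundary, and then let $a$ absorb the change in $r$ at the closest observations. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$; total variation is at most $H$.

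**Labels.** Let $\chi(t)=\cos(\pi t/2)\mathbf 1(|t|\le1)$. Give each error a label $j\in\mathbb Z+\frac12$, with conditional probability
$$\chi^2\Big(\operatorname{sign}(\varepsilon)\log\frac1{1-|\varepsilon|}-j\Big).$$
Put $\sigma=\operatorname{sign}j$ and $z=e^{-|j|}$. Then $\sigma$ is a symmetric sign independent of $z$. Moreover, $P(z\le t)\le Ct^\alpha$ and $|\varepsilon-\sigma|\le Cz$.

Label $j$ has probability of order $z^\alpha$. Given the label, the square root of the density of $\varepsilon$ therefore has Lipschitz constant at most $Cz^{-3/2}$ and support of length at most $Cz$. Change $(r,a)$ to $(r+\Delta,a+v)$, with both scales in $[1/2,2]$. Differentiating the root density along this segment shows that the conditional law of $Y$ changes by
$$H^2\le C\{(\sigma\Delta+v)^2/z^2+v^2\}\le C\{(\sigma\Delta+v)^2/z^2+\Delta^2\}.\tag{3.2}$$

**The prior.** Under both hypotheses let $a=1+c\tau^s\sum_\omega\xi_\omega e_\omega(\cdot/\tau)$, with independent $\xi_\omega$ of density $\chi^2$. The functions $e_\omega$ are
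$$\begin{aligned}&2^{-ls}\phi(2^lx-j),&&l\ge0,\ j\in\mathbb Z^d,&&\text{if }s<1,\\&2^{-(\nu_1+\dots+\nu_d)}(x-j)^\nu\phi(x-j),&&\nu\in\mathbb N_0^d,\ j\in\mathbb Z^d,&&\text{if }s\ge1 .\end{aligned}$$
In the first case, $\sum_l2^{-ls}\min(1,2^lt)\le Ct^s$. In the second, each derivative of the series is uniformly bounded. So Assumption R$_{\beta,s}$ holds for small $c$.

Put $x_i=X_i/\tau$ and $\zeta_i=z_i/\tau^s$. For a finitely supported sequence $\gamma$ let $v_\gamma=\sum\gamma_\omega e_\omega$. For $T\in\mathbb R^n$ define
$$Q(T)=\inf_\gamma\Big\{\|\gamma\|_2^2+\sum_{i=1}^n\frac{(T_i-v_\gamma(x_i))^2}{\zeta_i^2}\Big\}.$$
As a squared distance to a linear subspace, $Q$ is a quadratic form in $T$. It does not involve the signs $\sigma_i$.

Condition on covariates and labels. Compare the law of $(\xi,Y)$ under $r_0$ with that of $(\xi+\gamma/c,Y)$ under $r_1$. Their squared Hellinger distance bounds that of the marginal laws of $Y$. It is at most $C\|\gamma\|_2^2$, for the first components, plus the supremum of the conditional squared distance over the common support of the first components. There (3.2) applies with $v=-\tau^sv_\gamma(x_i)$. Taking the infimum over $\gamma$, and then expectations, we find for the two laws of the sample
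$$H^2\le CE\min\{1,Q(T)\}+Cnb^d\eta^2,\qquad T_i=\sigma_ir_1(X_i)/\tau^s .$$
Let $Q_i$ be the value of $Q$ at the $i$-th unit vector. The mean of $Q(T)$ over the signs is $\sum T_i^2Q_i$. Since $\min(1,\cdot)$ is concave and subadditive,
$$H^2\le CnE\big[\mathbf 1(X_1\in W)\min(1,\delta^2Q_1)\big]+Cnb^d\eta^2.\tag{3.3}$$

**The tail of $Q_1$.** Taking $\gamma=0$ gives $Q_1\le\zeta_1^{-2}$. Also $Q_1\le Q'$, the infimum restricted to $v_\gamma(x_1)=1$, and $Q'$ does not depend on $\zeta_1$. We show that
$$P(Q'>t^{-2}\mid x_1)\le Ct^{\alpha+d/\bar s},\qquad0<t\le1 .\tag{3.4}$$
It suffices to consider small $t$. By (2.1), if $G(x,\zeta)\ge0$ is nonincreasing in $\zeta$, then
$$nE\,G(x_i,\zeta_i)\le C\int\!\!\int_0^\infty G(x,\zeta)\zeta^{\alpha-1}\,d\zeta\,dx.\tag{3.5}$$
Note also that $\int_0^\infty\min(1,t^2/\zeta^2)\zeta^{\alpha-1}d\zeta=Ct^\alpha$. Put $\varrho_i=|x_i-x_1|$. Sums and products below run over $i\ge2$.

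Let $s<1$. Take the largest $l$ with $4^d2^{2ls}\le t^{-2}/2$. Take $v_\gamma(x)=\phi(2^lx-j)/\phi(2^lx_1-j)$, with denominator at least $2^{-d}$. Then $Q'>t^{-2}$ implies
$$\sum_{\varrho_i\le2^{1-l}}\min(1,t^2/\zeta_i^2)\ge c .$$
By Markov's inequality and (3.5), this has probability at most $C2^{-ld}t^\alpha\le Ct^{\alpha+d/s}$.

Let $s\ge1$. Taking $v_\gamma(x)=\phi(x-j)/\phi(x_1-j)$ shows in the same way that $Q'>t^{-2}$ implies
$$\sum_{\varrho_i\le2}\min(1,t^2/\zeta_i^2)\ge c.\tag{3.6}$$
For a second bound, multiply this function by one affine factor for each $i$ with $\zeta_i\le1$ and $\zeta_i<\varrho_i\le2$. The factor equals one at $x_1$ and zero at $x_i$, and depends on a single coordinate in which $\varrho_i$ is attained.

For polynomials $\sum p_\nu(x-j)^\nu$, the norm $\sum2^{\nu_1+\dots+\nu_d}|p_\nu|$ is submultiplicative and dominates the supremum on $\{|x-j|\le1\}$. Each factor has norm at most $5/\varrho_i$. Treating the remaining observations with $1+\sum\zeta_i^{-2}\le\prod(1+\zeta_i^{-2})$, we obtain $Q'\le4^d\prod w_i^2$, where
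$$w_i=\begin{cases}5/\max(\varrho_i,\zeta_i),&\varrho_i\le2,\ \zeta_i\le1,\\(1+\zeta_i^{-2})^{1/2},&\varrho_i\le2,\ \zeta_i>1,\\1,&\varrho_i>2 .\end{cases}$$
By (3.5) and $0<\alpha<2$, we have $nE(w_i^d-1\mid x_1)\le C$. Hence $P_i=\prod_{i'\ne i}w_{i'}$ satisfies $E(P_i^d\mid x_1)\le e^C$.

If $\varrho_i\le2$, then $w_i\le5/\varrho_i$, so $Q'>t^{-2}$ forces $\varrho_i\le CtP_i$. Given $x_1$, the product $P_i$ is independent of $(x_i,\zeta_i)$. From (3.6) and (3.5) we get
$$P(Q'>t^{-2}\mid x_1)\le C\sum_iE\big[\min(1,t^2/\zeta_i^2)\mathbf 1(\varrho_i\le CtP_i)\mid x_1\big]\le Ct^{\alpha+d}.$$
This proves (3.4).

The two bounds on $Q_1$ together give
$$nP(X_1\in W,\ Q_1>t^{-2})\le C(b/\tau)^d\min(t^{\kappa_2},t^\alpha),\qquad t>0.$$
Since $nb^d\eta^2=(b/\tau)^d\delta^2\tau^{(2-\alpha)s}$, relation (3.3) yields
$$H^2\le C(b/\tau)^d\delta^2\Big(1+\int_\delta^1t^{\kappa_2-3}dt\Big).$$
By (2.1), this is at most $1/4$ for $\eta=c\rho_n(\min(2,\kappa_2))$ if $\kappa_2\neq2$, and for $\eta=c\rho_n(2)(\log n)^{-\beta/(2\beta+d)}$ if $\kappa_2=2$. Finally, $\kappa_2<2$ implies $\alpha<1/2$, so that Theorem 2 applies with $k=2$. Together with Theorem 1 this gives the following.

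**Theorem 3** *If $\kappa_2\ne2$, the optimal rate in $\mathcal S$ is $\rho_n(\min(2,\kappa_2))$. If $\kappa_2=2$, then $\rho_n(2)$ is attainable and $\rho_n(2)(\log n)^{-\beta/(2\beta+d)}$ is a lower rate. The lower bounds hold in the submodel (3.1) with known covariate and error densities.*

The optimal rate is always faster than both the boundary rate and $n^{-\beta/(2\beta+d)}$. It is always slower than $n^{-\beta/(\alpha\beta+d)}$. The case $\kappa_2<2$ requires $d=1$. In that case $\rho_n(\kappa_2)$ is optimal in $\mathcal P$ as well, so neither symmetry nor knowledge of the error density improves the rate.

## 4 The general case

Fix an integer $m\ge1$ with $m(1-\alpha)<1$. We construct two random conditional densities with different mid-ranges and the same moments up to order $m$. We work first in rescaled coordinates, with a large parameter $R$. Constants do not depend on $R$. Set
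$$\bar\alpha=\min(\alpha,1),\qquad\gamma=\bar\alpha-1+1/m>0,\qquad\delta_R=R^{-((3d+3)m+1)/\gamma}.$$
Points are $p=(x,\sigma,y)\in\mathbb R^d\times\{\pm1\}\times[-R,R]$. The sign $\sigma$ selects a boundary, and $y$ is measured outwards. A *column* is the set of points with $x$ in one cube $j+[0,1)^d$, $j\in\mathbb Z^d$.

Let $\xi_j$, $j\in\mathbb Z^d$, be independent with density $e^{-|t|}/2$, and put $A(x)=\sum\xi_j\phi(x-j)$. Let $\Delta:\mathbb R^d\to[0,\delta_R]$ be measurable with bounded support. For $\vartheta=0,1$ and $l\le m$ define
$$f(z)=\min(z,3R)^{\alpha-1}\mathbf 1(z>0),\qquad\lambda_\vartheta(p)=f(A(x)+\vartheta\sigma\Delta(x)-y),$$
$$M_\vartheta(p_1,\dots,p_l)=E\prod_{i=1}^l\lambda_\vartheta(p_i).$$
We show that $M_1/M_0$ is close to one in a norm strong enough to allow its exact removal by bounded random factors.

**A tensor norm.** For a function $\Phi$ on a product of $l$ sets, let $\|\Phi\|$ be the infimum of the masses of measures $\mu$ with
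$$\Phi(p_1,\dots,p_l)=\int\prod_{i=1}^lg_i(\omega,p_i)\,\mu(d\omega),$$
where the $g_i$ are complex, jointly measurable and bounded by one. This norm dominates the supremum norm. It is submultiplicative and countably subadditive.

For $|e|\le1/2$ and $t\in[1,2]$, let $F_{z,e}(t)=f(z+e-t)/f(z)$ if $z>1/2$, and $F_{z,e}=0$ otherwise. Then $f(z+e-t)=f(z)F_{z,e}(t)$ for all $z$. The Fourier coefficients on $[1,2]$ satisfy
$$|\hat F_{z,e}(\nu)|\le C(1+|\nu|)^{-\bar\alpha},\qquad|\hat F_{z,e}(\nu)-\hat F_{z,e'}(\nu)|\le C|e-e'|^{\bar\alpha}.\tag{4.1}$$
Indeed, for $z>4$ the function is uniformly bounded and Lipschitz in $(e,t)$. For $z\le4$ it is a bounded multiple of $(z+e-t)_+^{\alpha-1}$. The first bound then follows by removing an interval of length $1/|\nu|$ at the singularity and integrating by parts. The second holds for the $L_1$ distance.

Let $w$ be Lipschitz on $[1,2]$ and vanish at both ends. Then $\sum|\hat w(\nu)|$ is at most $C$ times its Lipschitz constant. Put $m'=m/(m-1)\in(1,\infty]$. For $l\le m$ and nonnegative sequences $a_i$, Young's convolution inequality gives
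$$\sum_{\nu_1,\dots,\nu_l}|\hat w(-\nu_1-\dots-\nu_l)|\prod_ia_i(\nu_i)\le\|\hat w\|_1\prod_i\|a_i\|_{m'}.\tag{4.2}$$
The condition $m(1-\alpha)<1$ enters here. It puts the sequence $(1+|\nu|)^{-\bar\alpha}$ in $\ell_{m'}$ and the functions $F_{z,e}$ in $L_m$. Approximating by Fejér means, we obtain the absolutely convergent expansion
$$\int_1^2w\prod_iF_{z_i,e_i}\,dt=\sum_{\nu_1,\dots,\nu_l}\hat w(-\nu_1-\dots-\nu_l)\prod_i\hat F_{z_i,e_i}(\nu_i).\tag{4.3}$$
If $z_i$ and $e_i$ are functions of $p_i$ alone, this is a representation of the kind used to define $\|\cdot\|$. For $0<\epsilon\le1$, the sequence $\min\{(1+|\nu|)^{-\bar\alpha},\epsilon^{\bar\alpha}\}$ has $\ell_{m'}$ norm at most $C\epsilon^\gamma$. Suppose $w$ has bounded Lipschitz constant and $|e_i-e_i'|\le\epsilon$. Exchanging one factor at a time, we get from (4.1)–(4.3)
$$\Big\|\int_1^2w\prod_iF_{z_i,e_i}\,dt\Big\|\le C,\qquad\Big\|\int_1^2w\Big(\prod_iF_{z_i,e_i}-\prod_iF_{z_i,e'_i}\Big)dt\Big\|\le C\epsilon^\gamma.\tag{4.4}$$

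**The ratio of the moments.** Fix $l\le m$ columns, not necessarily distinct. On these, $A$ depends only on the $\xi_j$ with $j$ in a set $G$ of bounded size. Subtracting $t$ from all these coefficients lowers $A$ by $t$. Make this change of variables and average over $t$ with density $6(t-1)(2-t)$. This gives
$$M_\vartheta(p_1,\dots,p_l)=E\int_1^2w_\xi(t)\prod_if\big(A(x_i)+\vartheta\sigma_i\Delta(x_i)-y_i-t\big)\,dt,\tag{4.5}$$
where
$$w_\xi(t)=6(t-1)(2-t)\prod_{j\in G}\exp(|\xi_j|-|\xi_j-t|)$$
is Lipschitz uniformly in $\xi$.

Let $\Omega=\{\max_G|\xi_j|\le R^2\}$. Since $f(z)\le CR$ for $z>1/2$, the first bound in (4.4), with $e_i=0$, shows that the inner integral in (4.5) has norm at most $CR^m$. So $M_\vartheta$ is finite, and $\Omega^c$ contributes a term of norm at most $CR^m\exp(-R^2)$.

Cut each column into at most $CR^{3d+2}$ boxes with fixed sign, $x$-side at most $R^{-3}$ and $y$-side at most $R^{-1}$. Fix a product of boxes and a point $(p_1^*,\dots,p_l^*)$ in it. Put $z_i=A(x_i^*)-y_i^*$ and
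$$M^*=M_0(p_1^*,\dots,p_l^*)=E\prod_if(z_i).$$
The event that $\xi_j\ge4R$ for all $j\in G$ shows that $M^*\ge\exp(-CR)$. For large $R$, the contribution of $\Omega^c$ is therefore at most $\delta_R^\gamma M^*$.

On $\Omega$, the $i$-th factor in (4.5) equals $f(z_i)F_{z_i,e_i^\vartheta}(t)$. Here $e_i^\vartheta$ depends only on $\xi$ and $p_i$, with $|e_i^\vartheta|\le C/R$ and $|e_i^1-e_i^0|\le\delta_R$. Apply the second bound in (4.4) and integrate over $\xi$. On the product of boxes,
$$\|M_0-M^*\|\le CR^{-\gamma}M^*,\qquad\|M_1-M_0\|\le C\delta_R^\gamma M^*.$$
The geometric series gives $\|M^*/M_0\|\le2$. The logarithmic series then gives $\|\log(M_1/M_0)\|\le C\delta_R^\gamma$. Summing over products of boxes, we have on every product of at most $m$ columns
$$\|\log(M_1/M_0)\|\le CR^{(3d+2)m}\delta_R^\gamma=CR^{-m-1}.\tag{4.6}$$

**Exact matching.** For $l\le m$ define the symmetric functions
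$$\Phi_l(p_1,\dots,p_l)=\sum_{\emptyset\ne S\subset\{1,\dots,l\}}(-1)^{l-|S|}\log\frac{M_1}{M_0}(p_S).$$
By Möbius inversion, $\log(M_1/M_0)=\sum_{S\ne\emptyset}\Phi_{|S|}(p_S)$.

If the $x_i$ split into two nonempty groups at distance at least two, the moments factorize, and $\Phi_l=0$. Also $\Phi_l=0$ if all $\Delta(x_i)$ vanish. So $\Phi_l$ is a finite sum of its restrictions to products of columns that lie within $2m$ of each other and of the support of $\Delta$. Each column occurs in a bounded number of these products.

Consider one such restriction. Use (4.6), and split the factors into real and imaginary, and positive and negative, parts. The restriction then takes the form $\int\prod_ig_i(\omega,p_i)\mu(d\omega)$, where $0\le g_i\le1$, the function $g_i$ vanishes off the $i$-th column, and $\mu$ is a real signed measure of total variation at most $CR^{-m-1}$.

By solving a Vandermonde system, choose a finitely supported signed measure $\mu_0$ on $[0,1]$ with $\int\theta^j\mu_0(d\theta)=\mathbf 1(j=1)$ for $j=0,\dots,m$. With the parameter $(\omega,\theta_1,\dots,\theta_l)$ associate the function
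$$v=-\frac1{mR}\sum_{i=1}^l\theta_ig_i(\omega,\cdot),$$
which has values in $[-1/R,0]$. Give the parameters the signed measure $(-mR)^l\,\mu\otimes\mu_0^{\otimes l}/l!$. Its total variation is at most $C/R$.

When $v(p_1)\cdots v(p_{l'})$ with $1\le l'\le m$ is integrated against this measure, only the monomial $\theta_1\cdots\theta_l$ survives. The integral is thus zero for $l'\neq l$, and it is the symmetrized restriction for $l'=l$. Let $\Gamma$ be the sum of all these measures, on the disjoint union of their parameter spaces. Then
$$\int v(p_1)\cdots v(p_l)\,d\Gamma=\Phi_l(p_1,\dots,p_l),\qquad l=1,\dots,m .$$

Write $\Gamma=\Gamma_0-\Gamma_1$ for the Jordan decomposition. Let $V_\vartheta=\prod(1+v)$, where the product runs over a Poisson process with intensity $\Gamma_\vartheta$, independent of $\xi$. The exponential formula for Poisson processes gives
$$\frac{E\prod_iV_0(p_i)}{E\prod_iV_1(p_i)}=\exp\int\Big(\prod_i(1+v(p_i))-1\Big)d\Gamma=\exp\sum_{S\ne\emptyset}\Phi_{|S|}(p_S)=\frac{M_1}{M_0}.$$
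The number of factors that affect a given column is Poisson with mean at most $C/R$. If this number is at most $R/2$, then $V_\vartheta\ge1/2$ on the column. We collect what has been shown.

**Proposition 1** *Let $m(1-\alpha)<1$ and let $R$ be large. The fields $\Lambda_\vartheta=\lambda_\vartheta V_\vartheta$ have the following properties.*

1. *$E\prod_{i\le l}\Lambda_0(p_i)=E\prod_{i\le l}\Lambda_1(p_i)$ for all $l\le m$ and all points $p_i$.*
2. *$0\le V_\vartheta\le1$. On any given column, $V_\vartheta\ge1/2$ with probability at least $1-C\exp(-R/2)$.*
3. *Restrictions of $\Lambda_\vartheta$ to sets of $x$ at mutual distances greater than $2m+2$ are independent. At distance greater than $2m+2$ from the support of $\Delta$, we have $\Lambda_0=\Lambda_1$.*

**Back to regression.** Put $k=m+1$ and $R=(\log n)^2$. Define $t_n$ by
$$n^kt_n^{k\alpha s+(k-1)d+ds/\beta}=1,\qquad\text{that is,}\qquad t_n^s=\rho_n(k\alpha+(k-1)d/s).$$
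Set $\zeta=t_n^s/R^2$, $\eta=\delta_R\zeta$ and $b_n=t_n^{s/\beta}\ge t_n$. Let $X$ be uniform, and take
$$\Delta(x)=\delta_R\phi(t_nx/b_n),\qquad r_\vartheta(x)=\vartheta\eta\phi(x/b_n),\qquad a(x)=1+\zeta A(x/t_n).$$
On the two strips $|Y\mp1|\le\zeta R$ define
$$h_\vartheta(x,\sigma(1+\zeta y))=\zeta^{\alpha-1}\Lambda_\vartheta(x/t_n,\sigma,y),\qquad|y|\le R.$$
For every realization and every $x$, the strips have mass at most $\pi_n=C(\zeta R)^\alpha\to 0$. Distribute the remaining mass according to the probability density $h_*$ proportional to $(1-|Y|)^{\alpha-1}$ on $|Y|<1-\zeta R$.

Only polynomially many columns are involved. So with probability $1-o(1)$, all relevant $|\xi_j|$ are at most $R/4$ and $V_\vartheta\ge1/2$. On this event the Hölder norms of $a-1$ and $r_\vartheta$ tend to zero, and the support of $h_\vartheta(x,\cdot)$ has endpoints $r_\vartheta(x)\pm a(x)$. On the strips, the ratio in Assumption H$_\alpha$ equals $V_\vartheta$. Between them, the distance to the boundary is within a factor two of $1-|Y|$. Hence both priors give $\mathcal P$ probability $1-o(1)$.

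Write $h_\vartheta=(1-\pi_n)h_*+\pi_n\tilde h_\vartheta$. Then $\tilde h_\vartheta(x,\cdot)$ is a probability density and a fixed affine function of $\Lambda_\vartheta(x/t_n,\cdot,\cdot)$. Mark the observations drawn from $\tilde h_\vartheta$, and reveal the marks. Covariates and marks are independent of the fields and have the same law under both priors. The unmarked responses have density $h_*$.

Link two marked observations if their covariates are within $(2m+2)t_n$. Given covariates and marks, the marked responses have joint density $E\prod\tilde h_\vartheta(X_i,Y_i)$. By Proposition 1 it factorizes over the connected components. A factor can depend on $\vartheta$ only if its component has at least $k$ members, one of them with $|X_i|\le Cb_n$. Counting connected sets of $k$ marked observations, we bound the total variation distance by
$$C(n\pi_n)^kb_n^dt_n^{(k-1)d}=CR^{-k\alpha}\to0 .$$
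Therefore, for every $s<\beta$ and every $k\ge2$ with $(k-1)(1-\alpha)<1$,
$$(\log n)^{-C}\rho_n(k\alpha+(k-1)d/s)\quad\text{is a lower rate in }\mathcal P.\tag{4.7}$$
For $s\le1$ the argument of $\rho_n$ is $\kappa_k$. For $\alpha\ge1$ we may take $k$ arbitrarily large. Combining (4.7) with (2.2) and Theorem 2 gives the main result.

**Theorem 4** *In the model $\mathcal P$ the following hold.*

*(a) Let $s\le1$, $k\ge2$ and $1-1/(k-1)<\alpha<1-1/k$. Then*
$$\rho_n(\kappa_k)=n^{-k/(k\alpha+(k-1)d/s+d/\beta)}$$
*is attainable, and $(\log n)^{-C}\rho_n(\kappa_k)$ is a lower rate.*

*(b) Let $\alpha\ge1$. Then $n^{-s/(\alpha s+d)}$ is attainable, and $n^{-s/(\alpha s+d)-c}$ is a lower rate for every $c>0$.*

*(c) Let $\alpha<1$. Then $n^{-s/(\alpha s+d)-c}$ is attainable for some $c>0$.*

The rate in (a) has the form $n^{-\beta_k/(\alpha\beta_k+d)}$ found by Müller and Wefelmeyer, with effective smoothness given by
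$$\frac1{\beta_k}=\frac1k\cdot\frac1\beta+\Big(1-\frac1k\Big)\frac1s .$$
Each time $\alpha$ passes one of the values $1/2,2/3,3/4,\dots$, a coincidence needs one more observation, and $\beta_k$ drops towards $s$. For example, with $d=s=1$ and $\beta=2$, the minimax exponent tends to $4/5$ as $\alpha\uparrow1/2$ and to $3/4$ as $\alpha\downarrow1/2$.

**Remaining cases.** For $s\le1$ and $\alpha=1-1/k$, our bounds only place the exponent between its left and right limits. For $s>1$ and $\alpha<1$, we have determined the exponent in $\mathcal P$ only when $d=1$ and $\alpha<1/2$, by the remark after Theorem 3. The index $\alpha$ is constant in $x$ throughout, and the coincidence estimator uses the parameters of the model.

## 5 Semiparametric models

Suppose now that $r$ is a polynomial of known degree with coefficients bounded by $L$, while $a$ is still unknown. Let $\Pi$ contain these polynomials and all those of degree less than $s$. Take $b=b_n=1$, and read $d/\beta$ as zero. In the lower bounds let $r_1$ be constant, so that $\Delta=\delta_R$ on $I/t_n$ and $\Delta=0$ elsewhere. The approximation error for $r$ disappears, and the proofs are otherwise unchanged.

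**Corollary 1** *For polynomial $r$, Theorems 1–4 hold with $\beta=\infty$, that is, with $\rho_n(\kappa)=n^{-(s+d/\kappa)/(\alpha s+d)}$.*

In regular linear regression an unknown smooth variance function costs nothing to first order; see Carroll (1982). With nonregular errors it changes the rate. Consider $Y=\vartheta+a(X)\varepsilon$ with one covariate, Lipschitz $a$ and uniform $\varepsilon$. If $a$ is known, $\vartheta$ can be estimated at rate $n^{-1}$. If $a$ is unknown, the optimal rate is $n^{-3/4}$. If the conditional density is only known to be bounded above and below on its support, and need not be symmetric, the optimal exponent for the midpoint $\vartheta$ is $1/2$.
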